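\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\begin{frontmatter}
\title{Self-normalized Cram\'er-type moderate deviations for reversible Markov processes without geometric ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study time averages of a stationary reversible Markov process on $[0,T]$, normalized by means of the solution of Stein's equation. For a bounded observable and mixing coefficients of order $t^{1-p}$, $2<p<3$, the normal approximation of the tails has vanishing relative error up to the level $T^{1/2-1/p}(\ln T)^{-2}$. The exponent is optimal, and a deterministic normalization can already fail at levels of order $\sqrt{\ln T}$. With no mixing rate at all, the Kipnis--Varadhan condition for the central limit theorem implies the moderate deviation principle in the whole range $o(\sqrt T)$. An application to the Euler--Maruyama scheme for heavy-tailed Langevin equations is given.
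\end{abstract}
\begin{keyword}
Cram\'er-type moderate deviations; Self-normalization; Reversible Markov processes; Polynomial mixing; Euler--Maruyama scheme
\MSC primary 60F10; 60J55; secondary 60J46; 60H10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $(X_t)$ be an ergodic solution in $\mathbf R^d$ of
\begin{equation}\label{sde}
dX_t=g(X_t)\,dt+\sigma\,dB_t ,
\end{equation}
with $\sigma$ invertible, generator $\cA$ and invariant law $\pi$. Its Euler--Maruyama scheme is $\theta_{k+1}=\theta_k+\eta g(\theta_k)+\sqrt\eta\,\sigma\xi_{k+1}$, where the $\xi_k$ are independent standard Gaussian vectors. Let $\Pi_\eta$ be the empirical measure of the first $[\eta^{-2}]$ points of the scheme. For a test function $h$, let $\varphi$ solve Stein's equation $\cA\varphi=h-\pi(h)$, and put
\begin{equation}\label{emstat}
\mathcal W_\eta=\frac{\eta^{-1/2}(\Pi_\eta(h)-\pi(h))}{\sqrt{\mathcal Y_\eta}},\qquad
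\mathcal Y_\eta=\Pi_\eta\big(|\sigma^{\top}\nabla\varphi|^2\big).
\end{equation}
Lu, Tan and Xu \cite{LTX22} obtained $\PP(\mathcal W_\eta>x)\sim1-\Phi(x)$ for $x=o(\eta^{-1/6})$, and Fan, Hu and Xu \cite{FHX22} extended the range to $o(\eta^{-1/4})$. Other algorithms are treated in \cite{DFL24,CJW25,CJLW26}. These papers work with a dissipative drift, so the dynamics mixes exponentially fast.

For independent observations, the main purpose of self-normalization is to remove exponential assumptions. Shao \cite{S97} showed that a finite variance gives the self-normalized moderate deviation principle for all $x=o(\sqrt n)$. Jing, Shao and Wang \cite{JSW03} showed that a moment of order $p\in(2,3]$ gives a vanishing relative error for $x=o(n^{1/2-1/p})$. For a Markov process, heavy tails come also from long excursions: return times with tail $t^{-p}$ correspond to the mixing rate $t^{1-p}$. So one may ask whether a random normalization can compensate for slow mixing, as it does for large observations.

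The available theorems do not show this. Chen, Shao, Wu and Xu \cite{CSWX16}, Gao, Shao and Shi \cite{GSS22} and Jirak \cite{J26} reach polynomial ranges under exponential or stretched exponential decay of dependence. Under polynomial decay, \cite{CSWX16,J26} contain examples in which the normal approximation of their statistics breaks down at a multiple of $\sqrt{\ln n}$. The results of \cite{F20,FGLS20} use $\psi$-mixing or conditional bounds that are uniform in the past, which a slowly returning Markov process does not satisfy. Faure \cite{Fa02} studies self-normalized sums of Markov chains at the large deviation scale.

We show that the normalization in \eqref{emstat} does compensate for slow mixing when the process is reversible. Let $W_T$ be the continuous-time version of $\mathcal W_\eta$, where $T$ plays the role of $\eta^{-1}$. For bounded $h$ and mixing rate $t^{1-p}$, $2<p<3$, we prove that
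\[
\frac{\PP(W_T>x)}{1-\Phi(x)}\to1\qquad\text{uniformly for }0\le x\le T^{1/2-1/p}(\ln T)^{-2},
\]
and that this can fail at $x=T^{1/2-1/p}\ln T$. If only the asymptotic variance is assumed finite, we prove that $\ln\PP(W_T>x)\sim-x^2/2$ whenever $x\to\infty$ and $x=o(\sqrt T)$. These are counterparts of the theorems of Jing, Shao and Wang and of Shao, with the same exponents. They hold for diffusions and jump processes on general state spaces.

The difficulty is that an exponential tilt, however small, can turn a remote region into a trap. No spectral gap is available. Paths that meet a trap have small tilted mass, but a union bound over the values of the normalizer loses a factor $x^2$. We recover one factor $x$ from a resolvent estimate. The other comes from analyticity of the resolvent in the Fourier variable dual to the normalizer, which is a consequence of reversibility.

Below, $C$ and $c$ are positive constants that can change at each occurrence. Unless called absolute, they may depend on the process and on $h$. The norm of $L^q(\pi)$ is written $\|\cdot\|_q$.

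\section{Main results}

Let $(X_t)_{t\ge0}$ be a stationary, measurable Markov process with marginal law $\pi$, whose semigroup $(P_t)$ is strongly continuous and self-adjoint on $L^2(\pi)$. Write $\cA$ for its generator, $(\cE,\DD)$ for its Dirichlet form, and $\DD_b$ for the bounded elements of $\DD$. We assume that there is a carr\'e du champ \cite{BH91}. This is a continuous, symmetric, nonnegative bilinear map $\Gamma:\DD\times\DD\to L^1(\pi)$ for which $\Gamma(f)=\Gamma(f,f)$ satisfies
\begin{equation}\label{cdc}
\pi(u\,\Gamma(f))=2\cE(f,fu)-\cE(f^2,u),\qquad f,u\in\DD_b .
\end{equation}
For \eqref{sde} with $g=-\frac12\sigma\sigma^\top\nabla U$ and $\pi\propto e^{-U}$, one has $\Gamma(f)=|\sigma^\top\nabla f|^2$. For a jump process with rates $J(y,dy')$, one has $\Gamma(f)(y)=\int(f(y')-f(y))^2J(y,dy')$.

Let $\cK$ be the space of $h\in L^2(\pi)$ such that $\pi(h)=0$ and
\[
v(h):=2\int_0^\infty\pi(hP_th)\,dt<\infty .
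\]
Kipnis and Varadhan \cite{KV86} proved that if $X$ is ergodic and $h\in\cK$, then $T^{-1/2}\int_0^Th(X_t)dt$ converges in law to $N(0,v(h))$.

For $h\in\cK$ put $\varphi_\tau=\int_0^\tau P_th\,dt$, so that $\cA\varphi_\tau=P_\tau h-h$. By the spectral theorem, $(\varphi_\tau)$ is Cauchy for $\cE$ as $\tau\to\infty$. Since $\pi(\Gamma(f))=2\cE(f)$, the functions $\Gamma(\varphi_\tau)$ converge in $L^1(\pi)$ to a limit $G=G_h$, and
\begin{equation}\label{Gprop}
\pi(G_h)=v(h),\qquad \big|\sqrt{G_h}-\sqrt{G_k}\big|\le\sqrt{G_{h-k}},\qquad G_{\cA\psi}=\Gamma(\psi).
\end{equation}
Define
\[
S_T=\int_0^Th(X_t)\,dt,\qquad V_T=\int_0^TG(X_t)\,dt,\qquad W_T=\frac{S_T}{\sqrt{V_T}},
\]
with $W_T=0$ if $V_T=0$.

In the diffusion case, $G=|\sigma^\top\nabla\varphi|^2$ for every $C^2$ solution of $\cA\varphi=h$ with $\pi(|\nabla\varphi|^2)<\infty$. Indeed, $\nabla\varphi$ lies in the $L^2$ closure of $\nabla\DD$ (truncate $\varphi$). Both $\nabla\varphi$ and $-\lim\nabla\varphi_\tau$ represent the functional $u\mapsto-\pi(hu)$ in the energy inner product, so they coincide. Thus $W_T$ has the same normalization as \eqref{emstat}.

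Our first result is a Cram\'er-type theorem under polynomial mixing.

\begin{theorem}\label{th1}
Let $2<p<3$, and suppose that for all bounded $k$ and all $t\ge0$,
\begin{equation}\label{mix}
\|P_tk-\pi(k)\|_1\le C(1+t)^{1-p}\|k\|_\infty .
\end{equation}
Let $h\ne0$ be bounded, with $\pi(h)=0$. Then, as $T\to\infty$,
\[
\sup_{0\le x\le T^{1/2-1/p}(\ln T)^{-2}}\bigg|\frac{\PP(W_T>x)}{1-\Phi(x)}-1\bigg|\longrightarrow0 .
\]
The conclusion is also true for $-W_T$.
\end{theorem}

Condition \eqref{mix} says that the strong mixing coefficients are $O(t^{1-p})$. No smoothness, minorization or lower bound on $G$ is required. The range is optimal up to the logarithm, and the random normalization is needed.

\begin{proposition}\label{prop}
For each $p\in(2,3)$ there are $X$ and $h$ as in Theorem \ref{th1} such that
\[
\frac{\PP(W_T>x)}{1-\Phi(x)}\to0\qquad\text{for }x=T^{1/2-1/p}\ln T .
\]
In the same example, $\PP(S_T>x\sqrt{v(h)T})/(1-\Phi(x))\to\infty$ for $x=2\sqrt{\ln T}$.
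\end{proposition}

On the logarithmic scale, neither a mixing rate nor boundedness is needed.

\begin{theorem}\label{th2}
Let $h\in\cK$. There is an absolute constant $C$ such that for all $T>0$ and $x\ge0$,
\begin{equation}\label{univ}
\PP(|W_T|>x)\le C(1+x)^3e^{-x^2/2}.
\end{equation}
If $X$ is ergodic and $h\neq0$, then for $x=x_T\to\infty$ with $x=o(\sqrt T)$,
\begin{equation}\label{mdp}
\lim_{T\to\infty}x^{-2}\ln\PP(\pm W_T>x)=-\tfrac12 .
\end{equation}
Hence $W_T/x_T$ satisfies the large deviation principle with speed $x_T^2$ and rate function $y^2/2$.
\end{theorem}

The scale $\sqrt T$ cannot be exceeded, since $|W_T|\le\sqrt T$ for the two-state chain with unit rates.

Theorem \ref{th2} carries over to the Euler--Maruyama scheme after a small regularization of $\mathcal Y_\eta$.

\begin{corollary}\label{cor}
Let $g=-\frac12\sigma\sigma^\top\nabla U$ be bounded and Lipschitz, with $\pi\propto e^{-U}$ a probability measure, and let $\theta_0\sim\pi$. Let $h\in C^2$ be nonconstant and bounded together with its first two derivatives. Suppose that Stein's equation has a $C^2$ solution whose gradient is Lipschitz and lies in $L^2(\pi)$. Put
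\[
\widetilde{\mathcal W}_\eta=\frac{\eta^{-1/2}(\Pi_\eta(h)-\pi(h))}{\sqrt{\mathcal Y_\eta+\eta^{1/2}}}.
\]
Then $\ln\PP(\pm\widetilde{\mathcal W}_\eta>x)\sim-x^2/2$ as $\eta\to0$, whenever $x\to\infty$ and $x=o(\eta^{-1/2})$.
\end{corollary}

For example, take $d=\sigma=1$ and let $\pi$ be a Student density with more than two degrees of freedom. Then $g(y)=O(1/|y|)$, so the drift is not dissipative. We have $\varphi'(y)=2\pi(y)^{-1}\int_{-\infty}^y(h-\pi(h))\,d\pi=O(1+|y|)$, and so $\varphi''=2(h-\pi(h)-g\varphi')$ is bounded. The condition on $\varphi$ therefore holds for every $h$ as above.

\begin{remark}
Inequality \eqref{univ} is false without reversibility. On the circle, take $dX_t=b\,dt+dB_t$, $\varphi=\sin$ and $T=1/b$. As $b\to\infty$, $S_T\to\sin(X_0+1)-\sin X_0$ in probability, while $V_T\le1/b$.
\end{remark}

\begin{remark}
As in \cite{LTX22,FHX22}, the normalizer involves the solution of Stein's equation. For the discretized scheme we obtain only logarithmic asymptotics. We also leave open the logarithmic gap between Theorem \ref{th1} and Proposition \ref{prop}.
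\end{remark}

\section{Preliminary lemmas}

We begin with some standard facts. Write $\|f\|_G^2=\pi(G|f|^2)$ and $\DD_G=\{f\in\DD:\|f\|_G<\infty\}$. Put $\triangle f=f(X_\epsilon)-f(X_0)$ and $\bar f=(f(X_\epsilon)+f(X_0))/2$, so that $\triangle(uf)=\bar u\triangle f+\bar f\triangle u$. The spectral theorem and \eqref{cdc} give, for $f,u\in\DD_b$,
\begin{equation}\label{two}
\cE(f,u)=\lim_{\epsilon\to0}\frac{\EE[\triangle f\triangle u]}{2\epsilon},\qquad
\pi(u\Gamma(f))=\lim_{\epsilon\to0}\frac{\EE[\bar u(\triangle f)^2]}{\epsilon}.
\end{equation}
By reversibility, $\bar u$ may be replaced by $u(X_0)$ in the second formula.

Let $q\in L^1(\pi)$ be complex valued, with $\mathrm{Re}\,q$ bounded below and $|\mathrm{Im}\,q|\le C(1+|\mathrm{Re}\,q|)$. We write $-\cA+q$ for the operator of the closed sectorial form $\cE(f)+\pi(q|f|^2)$. It generates a holomorphic semigroup, given by the Feynman--Kac formula
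\[
e^{-t(-\cA+q)}f=\EE\big[e^{-\int_0^tq(X_r)dr}f(X_t)\,\big|\,X_0=\cdot\,\big].
\]
For real $q$ this follows from the bounded case by monotone convergence, and for complex $q$ by analytic continuation; see \cite{K} for the theory of forms. These operators are symmetric for the bilinear pairing $\pi(fu)$. The quadratic form of an operator $A$ is written $A[f]$.

Call $\psi$ \emph{regular} if it belongs to the domain of $\cA$ and both $\psi$ and $\cA\psi$ are bounded. For every $h\in\cK$ there are regular $\psi_j$ such that
\begin{equation}\label{dens}
\|h-\cA\psi_j\|_2^2+v(h-\cA\psi_j)\to0 .
\end{equation}
Indeed, $h-P_\tau h\to h$ in this sense as $\tau\to\infty$. Moreover $v(k-P_\tau k)\le2\tau\|k\|_2^2$ for $k\in L^2(\pi)$, and for bounded $k$ the function $k-P_\tau k$ equals $\cA\psi$ with $\psi$ regular.

Part (i) of the next lemma and its consequence \eqref{can} are familiar from the Lyons--Zheng decomposition \cite{LZ88} and from Feynman--Kac deviation bounds \cite{W00,GLWY09}. Part (ii) uses Moser's logarithmic estimate for supersolutions \cite{M61}.

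\begin{lemma}\label{lm1}
Let $h\in\cK$ be bounded, $s\in\mathbf R$, $B=-\cA+s^2G/2$, and let $f\in\DD_G$ be real.

(i) We have $|s\,\pi(hf^2)|\le B[f]$.

(ii) Let $0\le u\in\DD_b$ satisfy $\cE(u,w)+\frac{s^2}2\pi(Guw)\ge0$ for all $0\le w\in\DD_b$. Then $|\pi(huf)|\le3\|u\|_G\,B[f]^{1/2}$.
\end{lemma}

\noindent\textit{Proof.} By truncation we may take $f\in\DD_b$. For $u\in\DD_b$ we have $\pi(huf)=\lim_{\tau\to\infty}\cE(\varphi_\tau,uf)$. If $\triangle(uf)=\bar uZ$, then \eqref{two}, the inequality $\bar u^2\le\overline{u^2}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
|\pi(huf)|\le\tfrac12\|u\|_G\,\limsup_{\epsilon\to0}\big(\epsilon^{-1}\EE Z^2\big)^{1/2}.
\end{equation}
Taking $u=f$ and $Z=2\triangle f$, we get $|\pi(hf^2)|\le\|f\|_G\sqrt{2\cE(f)}$, which implies (i).

For (ii), adding a positive constant to $u$ preserves the hypothesis, so we may assume $\inf u>0$. Then $Z=2\triangle f-Z'$ with $Z'=\triangle f-\bar f\triangle u/\bar u$. A direct computation gives
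\[
(\triangle f)^2-\triangle u\,\triangle(f^2/u)=\frac{(\bar u\triangle f-\bar f\triangle u)^2}{u(X_0)u(X_\epsilon)}\ge Z'^2 .
\]
The hypothesis with $w=f^2/u$ yields
$\limsup\epsilon^{-1}\EE Z'^2\le2\cE(f)-2\cE(u,f^2/u)\le2B[f]$.
Hence the upper limit in \eqref{cs} is at most $3\sqrt{2B[f]}$. \hfill\qed

\medskip
Put $\cL_\lambda=\exp\{\lambda S_T-\lambda^2V_T/2\}$. By (i) and the Feynman--Kac formula,
\begin{equation}\label{can}
\EE\,\cL_\lambda\le1,\qquad\lambda\in\mathbf R .
\end{equation}
By \eqref{Gprop}, \eqref{dens} and Fatou's lemma, this holds for every $h\in\cK$. In particular $S_T=0$ almost surely on $\{V_T=0\}$.

The method of mixtures \cite{PKL04}, applied to \eqref{can} alone, loses a logarithmic factor that depends on $V_T$. The next lemma avoids this loss.

\begin{lemma}\label{lm2}
Let $h\in\cK$ be bounded and $\alpha(t)=|t/(T-t)|^{3/4}$. There is an absolute constant $C$ such that for $x\ge2$ and $\Lambda\ge0$,
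\[
\PP\big(W_T>x,\ \Lambda\sqrt{V_T}\le x\big)\le Cx^3e^{-x^2/2}\int_0^T\EE\big[e^{-\Lambda^2V_t/2}\big]\,\alpha(t)\,\frac{dt}t .
\]
\end{lemma}

\noindent\textit{Proof.} Fix $s>0$. Put $\beta=1-x^{-2}$, $B=-\cA+s^2G/2$ and $A=B-\beta sh$. Lemma \ref{lm1}(i) gives $A\ge x^{-2}B$. Let $u_t=e^{-tA}1$ and $u_t^0=e^{-tB}1$. By reversibility and the identity $\alpha(t)\alpha(T-t)=1$,
\begin{equation}\label{l2a}
\EE\big[V_Te^{\beta sS_T-s^2V_T/2}\big]=\int_0^T\pi(Gu_tu_{T-t})\,dt\le\int_0^T\|u_t\|_G^2\,\alpha(t)\,dt .
\end{equation}
The function $u^0_t$ takes values in $[0,1]$ and decreases in $t$, so $Bu_t^0\ge0$. By Lemma \ref{lm1}(ii), $|\pi(hu_t^0f)|\le3x\|u_t^0\|_GA[f]^{1/2}$. Hence $\beta shu_t^0=A^{1/2}f_t$ with $f_t\perp\ker A$ and $\|f_t\|_2\le3xs\|u_t^0\|_G$.

Represent $A$ as multiplication by a function $a\ge0$ on some $L^2$ space. In that representation, Duhamel's formula reads
\[
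a^{1/2}(u_t-u_t^0)=\int_0^tae^{-(t-r)a}f_r\,dr .
\]
The right side is dominated by the Hardy--Littlewood maximal function of $r\mapsto f_r\mathbf 1_{[0,T]}(r)$. Muckenhoupt's theorem \cite{Mu72} states that the maximal operator is bounded on $L^2(\alpha\,dt)$ for every $A_2$ weight $\alpha$. Our weight is in $A_2$, and by scaling the bound does not depend on $T$. Thus
\[
\int_0^TA[u_t-u_t^0]\,\alpha(t)\,dt\le Cx^2s^2\int_0^T\|u_t^0\|_G^2\,\alpha(t)\,dt .
\]
Since $s^2\|f\|_G^2\le2x^2A[f]$, the right side of \eqref{l2a} is at most $Cx^4\int_0^T\|u_t^0\|_G^2\,\alpha(t)\,dt$. By monotonicity in $t$,
\[
t\|u_t^0\|_G^2\le\int_0^t\pi(Gu_r^0u_{t-r}^0)\,dr=\EE\big[V_te^{-s^2V_t/2}\big].
\]
Multiply \eqref{l2a} by $s$ and integrate over $s>\Lambda$. With $y=s\sqrt{V_T}$, this gives
\[
\EE\Big[\mathbf 1_{\{V_T>0\}}\int_{\Lambda\sqrt{V_T}}^\infty ye^{\beta yW_T-y^2/2}dy\Big]\le Cx^4\int_0^T\EE\big[e^{-\Lambda^2V_t/2}\big]\,\alpha(t)\,\frac{dt}t .
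\]
On the event in the lemma, the interval $[x,x+1]$ contributes at least $cxe^{x^2/2}$ to the inner integral on the left. \hfill\qed

\medskip
The last lemma is a normal approximation on the time scale $\lambda^{-2}$.

\begin{lemma}\label{lm3}
In the setting of Theorem \ref{th1}, let $v(h)=1$, $M\geq1$ and $0<\lambda\le1$. Let $a,b\in\mathbf C$ satisfy $\mathrm{Re}\,a=\lambda$, $\mathrm{Re}\,b\ge\lambda^2/2$, $|a|\le M\lambda$ and $|b|\le M\lambda^2$. Then for all $t\ge0$,
\[
\Big\|\EE\big[e^{aS_t-bV_t}\,\big|\,X_0=\cdot\,\big]-e^{t(a^2/2-b)}\Big\|_1\le C_M(\lambda+t\lambda^p).
\]
\end{lemma}

\noindent\textit{Proof.} We write $O_1(\varepsilon)$ for a function of $L^1$ norm at most $C_M\varepsilon$.

\emph{Step 1: two correctors.} We have $\|\varphi_t\|_\infty\le Ct$, and \eqref{mix} gives
\[
\|\varphi_r-\varphi_t\|_1+v(P_th)\le C(1+t)^{2-p},\qquad r\ge t .
\]
Markov's inequality with $t=cy$ then gives $\pi(|\varphi_r|>y)\le Cy^{1-p}$ for all $r,y>0$. Put $\tau=1/\lambda$, $\phi=\varphi_{\tau^2}$ and $\ell=1\wedge\lambda|\phi|$. Then
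\begin{equation}\label{c1}
\pi(\ell)\le C\lambda,\qquad \pi(\ell|\phi|)+\|G-\Gamma(\phi)\|_1+\pi(\ell\,\Gamma(\phi))\le C\lambda^{p-2}.
\end{equation}
The bounds on $\pi(\ell)$ and $\pi(\ell|\phi|)$ follow from the tail estimate. By \eqref{Gprop}, $\|G-\Gamma(\phi)\|_1\le Cv(P_{\tau^2}h)^{1/2}$. For the last term, $\bar\ell(\triangle\phi)^2\le2\triangle\phi\,\triangle(\ell\phi)$, so \eqref{two} gives $\pi(\ell\,\Gamma(\phi))\le4\cE(\phi,\ell\phi)\le C\pi(\ell|\phi|)$.

Next let $k=h\varphi_\tau-\pi(h\varphi_\tau)$ and $\chi=\int_0^\tau P_tk\,dt$. Writing $\varphi_\tau=\varphi_t+(\varphi_\tau-\varphi_t)$, we see that $\|P_tk\|_1\le C(1+t)^{2-p}$ for $t\le\tau$. Also $\pi(h\varphi_\tau)=\frac12+O(\tau^{2-p})$. Therefore
\begin{equation}\label{c2}
\|\chi\|_\infty\le C\tau^2,\qquad\|\chi\|_1\le C\tau^{3-p},\qquad\cA\chi=\tfrac12-h\phi+O_1(\lambda^{p-2}).
\end{equation}
We have $\cE(|\chi|)\le\|\chi\|_1\|\cA\chi\|_\infty\le C\tau^{4-p}$. By \eqref{two}, also $\cE(\varphi_\tau^2)\le\frac43\cE(\varphi_\tau,\varphi_\tau^3)\le C\pi(|\varphi_\tau|^3)\le C\tau^{4-p}$. So \eqref{cdc} yields
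\[
\pi(|\chi|\Gamma(\varphi_\tau))=-2\pi(|\chi|\varphi_\tau\cA\varphi_\tau)-\cE(\varphi_\tau^2,|\chi|)\le C\tau^{4-p}.
\]
Since $G\le2\Gamma(\varphi_\tau)+2G_{P_\tau h}$, it follows that
\begin{equation}\label{c3}
\pi(G|\chi|)\le C\tau^{4-p}.
\end{equation}

\emph{Step 2: an approximate eigenfunction.} Fix a smooth $\kappa:\mathbf R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1/3,1/3]$. Put
\[
\Theta(y)=\kappa(y)\Big(\frac a\lambda y+\frac b{\lambda^2}y^2\Big),\qquad f=1+\Theta(\lambda\phi)+(a^2-2b)\chi .
\]
By \eqref{c1}--\eqref{c3},
\begin{equation}\label{c4}
\|f\|_\infty\le C_M,\qquad f-1=O_1(\lambda),\qquad G(f-1)=O_1(\lambda^{p-2}).
\end{equation}
Taylor's formula gives
\[
\triangle\Theta(\lambda\phi)=\lambda\Theta'(\lambda\phi(X_0))\triangle\phi+\big(b+O(\lambda^2\bar\ell)\big)(\triangle\phi)^2 .
\]
Multiply by $u(X_0)/\epsilon$ with $u\in\DD_b$, take expectations and let $\epsilon\to0$. We obtain
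\begin{multline*}
\Big|\cE(\Theta(\lambda\phi),u)+\pi\big(u\,[\lambda\Theta'(\lambda\phi)\cA\phi+b\Gamma(\phi)]\big)\Big|\\
\le C_M\lambda^2\min\big\{\pi(|u|\Gamma(\phi)),\ \|u\|_\infty\pi(\ell\,\Gamma(\phi))\big\}.
\end{multline*}
By the first bound, the functional $u\mapsto-\cE(\Theta(\lambda\phi),u)$ is represented by an integrable function, which we denote by $\cA\Theta(\lambda\phi)$. By the second bound, this function is $\lambda\Theta'(\lambda\phi)\cA\phi+b\Gamma(\phi)+O_1(\lambda^p)$. Now $\cA\phi=-h+O_1(\lambda^{p})$, and
\[
\lambda\Theta'(\lambda\phi)=a+2b\phi+O(\lambda^2\ell|\phi|),\qquad \Theta(\lambda\phi)=a\phi+O(\lambda\ell|\phi|).
\]
Together with \eqref{c1} and \eqref{c2}, these give
\[
\cA f=-ah-a^2h\phi+bG+\tfrac{a^2}2-b+O_1(\lambda^p),\qquad ahf=ah+a^2h\phi+O_1(\lambda^p).
\]
Using \eqref{c4}, we conclude that
\[
R:=\cA f+(ah-bG)f-(a^2/2-b)f=O_1(\lambda^p).
\]

\emph{Step 3: propagation.} Let $f_*,R_*$ correspond to $(a,b)=(\lambda,\lambda^2/2)$, and note that $1/2\le f_*\le3/2$. Let $U_t$ be the Feynman--Kac semigroup with potential $-ah+bG+2|R_*|$, and $U_t^*$ the one for $(a,b)=(\lambda,\lambda^2/2)$. For bounded $w$ and $t>0$ we have $U_tw\in\DD_b$, and
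\begin{equation}\label{c5}
\frac d{dt}\pi(fU_tw)=(a^2/2-b)\,\pi(fU_tw)+\pi\big((R-2|R_*|f)U_tw\big).
\end{equation}
Since $R_*-2|R_*|f_*\le0$, the function $t\mapsto\pi(f_*U_t^*w)$ is nonincreasing when $w\ge0$. So $U_t^*$ has norm at most $3$ on $L^1$, and by symmetry on $L^\infty$. The same holds for $U_t$, because $|U_tw|\le U_t^*|w|$. Integrating \eqref{c5}, and using $\mathrm{Re}(a^2/2-b)\le0$, symmetry and \eqref{c4}, we get
\[
U_t1=e^{t(a^2/2-b)}+O_1(\lambda+t\lambda^p).
\]
Removing the term $2|R_*|$ from the potential changes $U_t1$ in $L^1$ by at most $\EE e^{\lambda S_t-\lambda^2V_t/2}-\pi(U_t^*1)$. By \eqref{can} and the last display applied to $U_t^*$, this is at most $C(\lambda+t\lambda^p)$. \hfill\qed

\section{Proof of Theorem \ref{th1}}

By scaling we may assume $v(h)=1$, and the statement for $-W_T$ follows on replacing $h$ by $-h$. For bounded $x$ the result follows from \cite{KV86} and the ergodic theorem. So let $x=x_T\to\infty$ with $x\le T^{1/2-1/p}(\ln T)^{-2}$. In particular $x\le T^{1/6}$.

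For $T^{-1/2}\le\lambda\le1$ put
\[
n=\lambda^2T,\qquad Y=\ln\cL_\lambda-\frac n2,\qquad D=\lambda^2V_T-n,\qquad\delta=\delta(\lambda)=\lambda^{p-2}+x^2\lambda^{2p-4},
\]
and write $\QQ_\lambda[Z]=\EE[\cL_\lambda e^{-\lambda^2V_T/x^2}Z]$. The function $\delta(\lambda)$ is increasing and $\delta(\lambda)/\lambda^2$ is decreasing. Let $\lambda_0=x/\sqrt T$ and $\delta_0=\delta(\lambda_0)$. Since $x^2\lambda_0^{p-2}\le(\ln T)^{-2p}$, we have
\begin{equation}\label{small}
x^2\delta_0(\ln T)^4\to0 .
\end{equation}

\medskip
\emph{\textbf{a)} A resolvent estimate.} Fix $M$ and let $|u|,|s|\le M$. Constants in this step may depend on $M$. Put $q=h/\lambda-G$, $\mu=x^{-2}+u^2/2$, and
\begin{gather*}
H=\lambda^{-2}(-\cA-\lambda h)+G/2,\qquad A=H+x^{-2}G,\\
A_{u,s}=A-iuq-i(s+u/2)(G-1).
\end{gather*}
Apply Lemma \ref{lm1}(i) with the parameters $\lambda$, $\lambda(1\pm1/x)$ and $\lambda(1+2x^{-2})^{1/2}$. This gives $H\ge0$ and
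\begin{equation}\label{coer}
\|f\|_G^2\le x^2A[f],\qquad|\pi(q|f|^2)|\le xA[f],\qquad\cE(f)\le Cx^2\lambda^2A[f].
\end{equation}
By the Feynman--Kac formula, $\QQ_\lambda[e^{iuY+isD}]=\pi(e^{-nA_{u,s}}1)$. Use Lemma \ref{lm3} with $a=\lambda(1+iu)$ and $b=\lambda^2(\frac12+x^{-2}+\frac{iu}2-is)$, and again with $(a,b)=(\lambda,\lambda^2/2)$. We obtain
\[
\|e^{-tA_{u,s}}1-e^{-t\mu}\|_1+\|e^{-tH}1-1\|_1\le C(1+t)\lambda^{p-2}.
\]
Write $R_z=(z+A_{u,s})^{-1}$. By the last bound, the functions
\[
r=(1+\mu)R_11-1,\qquad r_0=(1+H)^{-1}1-1
\]
have $L^1$ norm at most $C\lambda^{p-2}$. Put $r_1=(|r|-(1+\mu)r_0)_+$. Since $|R_11|\le1+r_0$,
\[
|r|\le\rho:=(1+\mu)r_0+r_1,\qquad0\le r_1\le2+\mu,\qquad\|r_1\|_1\le C\lambda^{p-2}.
\]
We estimate the two parts of $\rho$ separately. From $r_0=-H(1+r_0)$ we get
\[
H[1+r_0]+\|r_0\|_2^2=-\pi(r_0)\le C\lambda^{p-2},
\]
and hence $|\pi(r_0f)|^2\le C\lambda^{p-2}A[f]$.

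For bounded centered $k$, the spectral theorem and \eqref{mix} give $|\pi(kf)|^2\le v(k)\cE(f)\le C\|k\|_\infty^2\cE(f)$. Taking $k=G\wedge1-\pi(G\wedge1)$ shows that $|\pi(f)|^2\le C(\|f\|_G^2+\cE(f))$. Taking $k=r_1-\pi(r_1)$ and using \eqref{coer}, we obtain
\[
|\pi(r_1f)|^2\le C\lambda^{2p-4}|\pi(f)|^2+C\cE(f)\le Cx^2\lambda^{2p-4}A[f].
\]
Here we used $\lambda^2\le\lambda^{2p-4}$, which holds because $p<3$.

Thus $\|\rho\|_2^2\le C\delta$ and $|\pi(\rho f)|^2\le C\delta A[f]$. The latter means that $\int_0^\infty\pi(\rho\,e^{-tA}\rho)\,dt\le C\delta$. Let $z=1/n+i\omega$ with $\omega$ real. Since $|e^{-tA_{u,s}}r|\le e^{-tA}\rho$, these bounds and Plancherel's theorem give
\begin{equation}\label{res}
\|r\|_1+\|r\|_2^2+|\pi(rR_zr)|+\int_{\mathbf R}\|R_zr\|_2^2\,d\omega\le C\delta .
\end{equation}

Put $\zeta=z+\mu$, $m=\mathrm{Re}\,\zeta=n^{-1}+x^{-2}+u^2/2$, and
\[
F=F(\omega,u,s)=\pi\big((R_z1)^2\big)-\zeta^{-2}.
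\]
This is the Laplace transform at $z$ of $t\,(\pi(e^{-tA_{u,s}}1)-e^{-t\mu})$. The resolvent identity gives $\zeta R_z1=1+w$ with $w=r+(1-z)R_zr$. Using the symmetry of $R_z$, we find
\[
F=\frac{2\pi(w)+\pi(w^2)}{\zeta^2},\qquad\pi(w)=\pi(r)+\frac{1-z}\zeta\big(\pi(r)+\pi(rw)\big).
\]
For $|\omega|\le1$, \eqref{res} gives $|\pi(rw)|\le C\delta$, and so $|F|\le C\delta|\zeta|^{-3}+C|\zeta|^{-2}\|R_zr\|_2^2$. For $|\omega|>1$ we use $|\pi(rw)|\le\|r\|_2^2+\|w\|_2^2$, and get $|F|\le C\delta\omega^{-2}+C\|R_zr\|_2^2$. Therefore
\begin{equation}\label{Fb}
\int_{|\omega|\ge\Omega}|F|\,d\omega\le\frac{C\delta}{(\Omega+m)^2},\qquad0\le\Omega\le1 .
\end{equation}
By Fourier inversion,
\begin{equation}\label{inv}
\QQ_\lambda[e^{iuY+isD}]-e^{-n\mu}=\frac e{2\pi n}\int_{\mathbf R}e^{in\omega}F\,d\omega .
\end{equation}

\medskip
\emph{\textbf{b)} A joint local bound for $Y$ and $D$.} Fix a function $k(y)\ge e^{-|y|}$ whose Fourier transform $\hat k$ is smooth and supported in $[-1,1]$. One is obtained by convolving $Ce^{-|y|}$ with a nonzero nonnegative function that has such a transform. Put $d_0=x^2-n$ and
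\[
k_0(y)=k(y)\frac{(xy+d_0)^2}{(x+|d_0|)^2},\qquad
J(\lambda)=\QQ_\lambda\Big[k\Big(Y-\frac{d_0}2\Big)\,k_0\Big(\frac{D-d_0}x\Big)\Big].
\]
We claim that
\begin{equation}\label{Jb}
J(\lambda)\le C\delta\Big(\frac1n+\frac{x^2(\ln T)^3}{x+|x^2-n|}\Big).
\end{equation}
The transform $\hat k_0$ is supported in $[-1,1]$ and has uniformly bounded $C^1$ norm. Express $J(\lambda)$ by Fourier inversion and insert \eqref{inv}. The term $e^{-n\mu}$ does not depend on $s$, and it contributes zero because $k_0(-d_0/x)=0$. Hence
\begin{equation}\label{J1}
J(\lambda)\le\frac Cn\int_{-1}^1\int_{\mathbf R}\Big|\int x\hat k_0(xs)e^{-isd_0}F\,ds\Big|\,d\omega\,du .
\end{equation}
By \eqref{Fb}, the region $|\omega|>1$ contributes at most $C\delta/n$. Cover $[-1,1]$ by the $O(\ln T)$ sets
\[
I=\{\omega:\Omega\le|\omega|\le1\wedge(2\Omega+1/n)\},\qquad\Omega\in\{0,\tfrac1n,\tfrac2n,\tfrac4n,\dots\}\cap[0,1].
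\]
Fix such an $I$ and $|u|\le1$. Put $N=1+x|u|+n\Omega$ and $\gamma=\delta(\Omega+m)^{-2}$. Regard $F$ as a function of $s$ with values in $L^1(I)$. By \eqref{Fb}, its norm is at most $C\gamma$ for $s\in[-2,2]$.

We now extend $F$ to complex $s$. Let $s'=s+u/2$ and $\mathfrak p[f]=n^{-1}\|f\|_2^2+A[f]$. The form of $z+A_{u,s}$ on $\DD_G$ is
\[
\mathfrak a[f]=\mathfrak p[f]+i\,\pi\big((\omega-uq)|f|^2\big)-is'\pi\big((G-1)|f|^2\big).
\]
For $\omega\in I$, the middle term has modulus at most $2N\mathfrak p[f]$, by \eqref{coer}. If $s'=\pm|s'|e^{i\vartheta}$ with $|\vartheta|\le1/(8N)$, multiplication by $e^{-i\vartheta}$ makes the last term purely imaginary. Hence $\mathrm{Re}(e^{-i\vartheta}\mathfrak a[f])\ge\mathfrak p[f]/2$. If instead $|\mathrm{Im}\,s|\le1/(2T)$, then $\mathrm{Re}\,\mathfrak a[f]\ge\mathfrak p[f]/2$, because $n\le T$ and $x^2\le T$. By the Lax--Milgram theorem, $R_z$ is holomorphic in $s$ on both regions, with norm at most $2n$.

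Consequently, for real $|s|\le1$, the function $F$ is holomorphic on the disc with center $s$ and radius
\[
\varrho=c\,(|s+u/2|+T^{-1})/N .
\]
On this disc its norm is at most $Cn^2\le C\gamma T^3$, and on the real diameter it is at most $C\gamma$. In each half-disc, the harmonic measure of the arc is $O(1/\ln T)$ at points within $\varrho/\ln T$ of the center. By the two-constants theorem, the norm of $F$ is at most $C\gamma$ at those points. Cauchy's estimate then gives
\[
\|\partial_sF\|_{L^1(I)}\le\frac{C\gamma N\ln T}{|s+u/2|+T^{-1}} .
\]
If $|d_0|>x$ we integrate by parts in $s$, and otherwise we use the trivial bound. In both cases
\[
\Big\|\int x\hat k_0(xs)e^{-isd_0}F\,ds\Big\|_{L^1(I)}\le\frac{Cx}{x+|d_0|}\,\gamma N(\ln T)^2 .
\]
Finally,
\[
\frac1n\int_{-1}^1\frac{N\,du}{(\Omega+m)^2}\le\int_{\mathbf R}\frac{2\,du}{x^{-2}+u^2/2}+\frac xn\int_{\mathbf R}\frac{|u|\,du}{(n^{-1}+u^2/2)^2}\le Cx .
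\]
Summing over $I$ in \eqref{J1} proves \eqref{Jb}.

\medskip
\emph{\textbf{c)} Atypical values of the normalizer.} Fix $\varepsilon\in(0,1)$ and let $\mathcal G=\{|\lambda_0\sqrt{V_T}-x|\le\varepsilon\}$. We show that
\begin{equation}\label{atyp}
\PP(W_T>x,\ \mathcal G^c)=o\big(x^{-1}e^{-x^2/2}\big).
\end{equation}
We linearize as in \cite{S97,JSW03}. On $\{W_T>x\}$, for every $\lambda>0$,
\begin{equation}\label{lin}
\ln\cL_\lambda>\frac{x^2}2-\frac{(\lambda\sqrt{V_T}-x)^2}2 .
\end{equation}
For $j\in\mathbf Z$ put $\lambda_j=\lambda_0(1+1/x)^j$, $n_j=\lambda_j^2T$ and
\[
E_j=\{W_T>x,\ x\le\lambda_j\sqrt{V_T}<x+1\}.
\]
These events partition $\{W_T>x\}$, and $\ln\cL_{\lambda_j}>(x^2-1)/2$ on $E_j$. There are three ranges of $j$.

First let $T^{-1/2}\le\lambda_j\le1$. There are $O(x\ln T)$ such indices. On $E_j\cap\mathcal G^c$, with $\lambda=\lambda_j$, we have
\[
0\le D-d_0\le3x,\qquad|D|\ge x^2|1-T/V_T|\ge\varepsilon x/2 ,
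\]
and $Y-d_0/2=\ln\cL_\lambda-x^2/2>-1/2$. It follows that $\PP(E_j\cap\mathcal G^c)\le C_\varepsilon e^{-x^2/2}J(\lambda_j)$.

For $n_j\le2x^2$ we have $\delta(\lambda_j)\le2\delta_0$ and $|x^2-n_j|\ge cx\min(|j|,x)$. Also $\sum_{n_j\ge1}n_j^{-1}\le Cx$. For $n_j>2x^2$, the inequality $\delta(\lambda_j)/n_j\le\delta_0/x^2$ and \eqref{Jb} give $J(\lambda_j)\le C\delta_0(\ln T)^3$. Altogether, by \eqref{Jb} and \eqref{small},
\[
\sum_jJ(\lambda_j)\le Cx\delta_0(\ln T)^4=o(1/x).
\]

Next let $\lambda_j<T^{-1/2}$, so that $n_j<1$. Lemma \ref{lm3}, with $a=\lambda_j$ and $b/\lambda_j^2\in\{\frac12,\frac32,\frac52\}$, gives
\[
\PP(E_j)\le Ce^{-x^2/2}\,\EE\big[\cL_{\lambda_j}(e^{-n_j}-e^{-\lambda_j^2V_T})^2\big]\le Ce^{-x^2/2}\lambda_j^{p-2}.
\]
The sum of $\lambda_j^{p-2}$ over these $j$ is at most $CxT^{1-p/2}=o(1/x)$.

Finally, the events $E_j$ with $\lambda_j>1$ are contained in $\{W_T>x,\ \sqrt{V_T}\le2x\}$. By \eqref{mix} and Chebyshev's inequality for $\int_0^t(G\wedge1)(X_r)dr$, we have $\EE e^{-V_t/8}\le C/(1+t)$. Lemma \ref{lm2} with $\Lambda=1/2$ bounds the total probability of these events by $Cx^3T^{-3/4}e^{-x^2/2}$. Since $x^4\le T^{2/3}$, this completes the proof of \eqref{atyp}.

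\medskip
\emph{\textbf{d)} The main term.} Take $\lambda=\lambda_0$, so that $n=x^2$. By \eqref{Fb}, \eqref{inv} and \eqref{small}, for each fixed $M$,
\[
\int_{-M}^M\Big|\QQ_{\lambda_0}[e^{iuY}]-e^{-1-x^2u^2/2}\Big|\,du\le\frac{C_M\delta_0}{x^2}\int_{\mathbf R}\frac{du}{m^2}\le C_Mx\delta_0=o(1/x).
\]
Hence $e\sqrt{2\pi}\,x\,\QQ_{\lambda_0}[f(Y)]\to\int f(y)\,dy$ for every continuous integrable $f$ whose Fourier transform has compact support. The function $e^{-y}\mathbf 1_{\{y>-a\}}$ lies between two such functions with arbitrarily close integrals \cite{GV81}. So for each fixed $a\ge0$,
\[
K(a):=\EE\big[e^{1-V_T/T}\mathbf 1_{\{Y>-a\}}\big]=e^{1-x^2/2}\,\QQ_{\lambda_0}\big[e^{-Y}\mathbf 1_{\{Y>-a\}}\big]\sim e^a(1-\Phi(x)).
\]
On $\mathcal G$ we have $e^{1-V_T/T}=1+O(1/x)$. By \eqref{lin},
\[
\PP(W_T>x,\ \mathcal G)\le(1+o(1))K(\varepsilon^2/2).
\]
Since $Y>0$ implies $W_T>x$ almost surely, we also have
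\[
K(0)\le(1+o(1))\PP(W_T>x)+e\,\PP(W_T>x,\ \mathcal G^c).
\]
In view of \eqref{atyp}, every limit point of $\PP(W_T>x)/(1-\Phi(x))$ lies in $[1,e^{\varepsilon^2/2}]$. Letting $\varepsilon\to0$ proves the theorem. \hfill\qed

\section{Proof of Proposition \ref{prop}}

Let $\nu$ be the symmetric law with $\nu(|y|>t)=t^{-p}$ for $t\ge1$. Put $\nu_1=\nu(|y|)$ and $\nu_2=\nu(y^2)$. The process waits at $y$ for an exponential time of mean $|y|$, and then jumps to a point drawn from $\nu$. It is reversible with respect to $\pi=|y|\nu/\nu_1$, and $\cE(f)=(\nu(f^2)-\nu(f)^2)/\nu_1$.

For all $s>0$,
\[
\mathrm{Var}_\pi f\le\pi\big((f-\nu(f))^2\big)\le s\,\cE(f)+4s^{1-p}\|f\|_\infty^2 .
\]
Hence $\cE(f)\ge c(\mathrm{Var}_\pi f)^{p/(p-1)}$ when $|f|\le1$. Since $\frac d{dt}\mathrm{Var}_\pi P_tf=-2\cE(P_tf)$, we get $\mathrm{Var}_\pi P_tf\le C(1+t)^{1-p}$. Self-adjointness and the Cauchy--Schwarz inequality turn this into \eqref{mix}.

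Take $h(y)=\mathrm{sign}(y)$. Then $\PP(S_T=T)\ge e^{-1}\pi(y>T)\ge cT^{1-p}$, which proves the second assertion.

We have $\pi(hu)=\cE(y,u)$ for $u\in\DD$, and the function $y$ is an $\cE$-limit of its truncations. Hence $G(y)=(y^2+\nu_2)/|y|$. For $a\in\{1/3,1/2\}$ and $\mu=O(\lambda^2)$, put
\[
N_0=1-\lambda y+a\lambda^2y^2,\qquad N=N_0+a\lambda^2\nu_2-\mu|y| .
\]
The form of $-\cA-\lambda h+a\lambda^2G-\mu$ is $(\nu(Nf^2)-\nu(f)^2)/\nu_1$. For small $\lambda>0$ we have $N>0$, so this form is nonnegative as soon as $\nu(1/N)\le1$. Since $N_0\ge c(1+\lambda^2y^2)$, expansion of $1/N$ around $1/N_0$ gives
\[
\nu(1/N)=\nu(1/N_0)-a\lambda^2\nu_2+\mu\nu_1+O(\lambda^3).
\]
For $a=1/3$ we have $\nu(1/N_0)\le1+C\lambda^2$, so we can take $\mu=-C\lambda^2$. For $a=1/2$,
\[
\frac1{N_0}=1+\lambda y+\frac{\lambda^2y^2}2-\frac{\lambda^4y^4}{4N_0}.
\]
The last fraction is bounded below on $\{|y|>1/\lambda\}$. Hence $\nu(1/N_0)\le1+\lambda^2\nu_2/2-c\lambda^p$, and we can take $\mu=c\lambda^p$. Thus, for small $\lambda>0$,
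\[
\EE\,\cL_\lambda\le e^{-cT\lambda^p},\qquad\EE\big[\cL_\lambda e^{\lambda^2V_T/6}\big]\le e^{CT\lambda^2}.
\]

Let $x=T^{1/2-1/p}\ln T$, and define $\lambda_j$ and $E_j$ as in the previous section. On $\{W_T>x\}$ we have $T\le V_T\le T^2$. So only $O(x\ln T)$ events $E_j$ are nonempty, and for these $\lambda_j\le(x+1)/\sqrt T\to0$. Each of them satisfies
\[
\PP(E_j)\le Ce^{-x^2/2}\min\big\{e^{-cT\lambda_j^p},\ e^{CT\lambda_j^2-x^2/6}\big\}\le Ce^{-x^2/2}e^{-c(\ln T)^p}.
\]
Here the second bound in the minimum is used if $CT\lambda_j^2\le x^2/12$, and the first otherwise. Summing over $j$ proves the first assertion. \hfill\qed

\section{Proof of Theorem \ref{th2}}

For bounded $h$, inequality \eqref{univ} follows from Lemma \ref{lm2} with $\Lambda=0$, applied to $\pm h$. For general $h\in\cK$, the pairs $(S_T,V_T)$ built from the approximations \eqref{dens} converge in probability, by \eqref{Gprop}. The condition $V_T>0$, $|S_T|>x\sqrt{V_T}$ is open, so the bound passes to the limit.

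It remains to prove the lower bound in \eqref{mdp}. Assume $v(h)=1$ and fix $\varepsilon\in(0,1/10)$. By \eqref{dens} there is a regular $\psi$ such that $h'=\cA\psi$ and $h''=h-h'$ satisfy $v(h')=1$ and $v(h'')\le\varepsilon^4$. Primes on $S_T$ and $V_T$ refer to these functions. Put $\lambda=(1+3\varepsilon)x/\sqrt T$, which tends to $0$, and $f=1-\lambda\psi$. Consider the Doob transform
\[
\frac{d\QQ}{d\PP}=\frac{f(X_0)f(X_T)}{\pi(f^2)}\exp\Big\{\lambda\int_0^T\frac{h'}f(X_t)\,dt\Big\}.
\]
Under $\QQ$, the process is stationary and reversible on $[0,T]$, with marginal law $f^2\pi/\pi(f^2)$. For regular $\chi$, its generator maps $\chi/f$ to $(f\cA\chi+\lambda\chi h')/f^2$. Both functions are bounded uniformly in small $\lambda$, so the spectral theorem gives
\begin{equation}\label{var}
\EE_\QQ\Big(\int_0^T\frac{f\cA\chi+\lambda\chi h'}{f^2}(X_t)\,dt\Big)^2\le C_\chi T .
\end{equation}
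The integrand is $\cA\chi+O(\lambda)$. By ergodicity, the functions $\cA\chi$ with $\chi$ regular are dense among the centered functions in $L^1(\pi)$. Since the marginal densities are uniformly bounded,
\[
\frac1T\int_0^Tk(X_t)\,dt\to\pi(k)\quad\text{in $\QQ$-probability, for every }k\in L^1(\pi).
\]
For $\chi=\psi$, the integrand in \eqref{var} is $h'/f^2=h'+2\lambda\psi h'+O(\lambda^2)$. We have $\pi(\psi h')=-1/2$ and $\sqrt T=o(\lambda T)$. Hence, in $\QQ$-probability,
\[
\frac{S_T'}{\lambda T}\to1,\qquad\frac1{\lambda^2T}\ln\frac{d\QQ}{d\PP}\to\frac12,\qquad\frac{V_T}T\to1,\qquad\frac{V_T''}T\to v(h'').
\]
For large $T$ it follows that
\[
\PP\big(S_T'\ge(1+2\varepsilon)x\sqrt T,\ V_T\le(1+\varepsilon)T,\ V_T''\le2\varepsilon^4T\big)\ge\tfrac12e^{-(1+4\varepsilon)^2x^2/2}.
\]
On the other hand, \eqref{can} for $h''$ gives
\[
\PP\big(S_T''\le-\varepsilon x\sqrt T,\ V_T''\le2\varepsilon^4T\big)\le e^{-x^2/(4\varepsilon^2)}.
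\]
Subtracting, we obtain for large $T$
\begin{equation}\label{low}
\PP\big(S_T>(1+\varepsilon)x\sqrt T,\ V_T\le(1+\varepsilon)T\big)\ge\tfrac14e^{-(1+4\varepsilon)^2x^2/2}.
\end{equation}
On this event $W_T>x$ almost surely. Letting $\varepsilon\to0$, and repeating the argument for $-h$, proves \eqref{mdp}. The large deviation principle follows by applying \eqref{mdp} to all fixed positive multiples of $x_T$. \hfill\qed

\section{Proof of Corollary \ref{cor}}

Assume $\pi(h)=0$ and $v(h)=1$. Put $T=\eta[\eta^{-2}]$ and $\underline t=\eta[t/\eta]$. Let $\PP$ and $\PP'$ be the laws on $C([0,T],\mathbf R^d)$ of the stationary diffusion and of the interpolated scheme $dX_t=g(X_{\underline t})dt+\sigma dB_t$. Call an event \emph{negligible} if its probability is $O(e^{-Kx^2})$ for every $K$.

Let $\Xi=\int_0^T|X_t-X_{\underline t}|^2dt$. Since $g$ is bounded, under either law
\[
\Xi\le C\eta+C\eta^2\sum_{k<[\eta^{-2}]}Z_k ,
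\]
where the $Z_k$ are independent copies of $\int_0^1|B_t|^2dt$. By Chernoff's bound, $\{\Xi>C_0\}$ is negligible for a large constant $C_0$.

By Girsanov's theorem, under $\PP$ we have $\ln(d\PP'/d\PP)=M_T-\langle M\rangle_T/2$, where $M$ is a continuous martingale with $\langle M\rangle_T\le C\Xi$. The exponential martingale inequality shows that $\{\ln(d\PP'/d\PP)<-\varepsilon x^2\}$ is $\PP$-negligible for every $\varepsilon>0$. The same is true with $\PP$ and $\PP'$ exchanged. So it suffices to prove the assertion under $\PP$, with $\theta_k$ replaced by $X_{k\eta}$.

In that case,
\[
S_T-T\Pi_\eta(h)=\int_0^T(\underline t+\eta-t)\,dh(X_t).
\]
By It\^o's formula, this is a bounded term plus a martingale whose bracket is at most $C\eta$. Since $x^2=o(1/\eta)$, it is bounded outside a negligible event. Since $\nabla\varphi$ is Lipschitz, $|\sqrt{T\mathcal Y_\eta}-\sqrt{V_T}|\le C\sqrt\Xi$. As $T\eta^{1/2}\to\infty$, outside a negligible event we have
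\[
\widetilde{\mathcal W}_\eta=(1+o(1))\frac{S_T}{\sqrt{V_T+T\eta^{1/2}}}+o(1),
\]
with uniform error terms. The upper bound now follows from \eqref{univ}, and the lower bound from \eqref{low}. \hfill\qed

\end{document}
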